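# Weighted resampling designs and orthogonal arrays of strength three and nearly linear size in the prime power case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs and Krautenbacher showed that a Balanced Incomplete Block Design has minimal variance among equireplicate resampling designs in a model whose covariances are quadratic in the overlap of the learning sets. We study the cubic case, which contains the squared error of every predictor that averages over its learning sample, given fourth moments. Let the learning fraction be a fixed multiple of $1/q$ for a prime power $q$, and let the sample size be $n=\nu q^J$ with $\nu$ fixed. We construct designs with positive weights and $n^{1+o(1)}$ learning sets that reproduce the leave-$p$-out estimator exactly for all cubic kernels. The exponent is optimal. With equal weights, order $n^2$ learning sets are necessary unless the learning fraction is $1/2$.

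The main step is a construction of orthogonal arrays of strength three with $n$ columns and $n^{1+o(1)}$ runs, for any fixed prime power number of symbols. For three symbols, the cap set theorem forces every linear array to have at least order $n^{1.08}$ runs.

*Key words and phrases.* Cross-validation, U-statistic, design, orthogonal array, cap set.

## 1. Introduction

How many model fits does a resampling design need in order to be as good as the leave-$p$-out estimator? Fuchs and Krautenbacher [5] express the variance of a test-complete design through covariances $\xi_c$, indexed by the overlap $c$ of two learning sets. In their intercept model, $\xi_c$ is quadratic in $c$. Only pairs of observations then need to be balanced, and a Balanced Incomplete Block Design is optimal [5, Theorem 2]. Such a design can have as few as $n$ learning sets. They suggest that similar arguments apply whenever $\xi_c$ is a polynomial of small degree.

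The next degree already occurs when the sample mean is replaced by an average of functions of the test predictor, as in orthogonal series regression. Then triples have to be balanced. For learning sets of size $g=n/2$, Hadamard designs, when they exist, do this with $2(n-1)$ sets. They rely on the fact that a set and its complement cancel each other's third-order effects. No other learning fraction has this symmetry.

Pair balance in cross-validation was used by Shao [13]. O'Connell and Speiser [10] recently showed that it removes the variance due to splitting through order two. Kong and Zheng [7] use orthogonal arrays to design incomplete U-statistics. For exact balance of triples, Carathéodory's theorem gives a weighted design with $O(n^3)$ sets. The general existence theorem of Kuperberg, Lovett and Peled [9] gives polynomial size with a large exponent. We know of no earlier construction with positive weights and nearly linear size at a fixed learning fraction other than $1/2$.

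The same difficulty is familiar for orthogonal arrays of strength three [6]. The lower bound of Rao [11] on the number of runs is linear in the number $n$ of columns, and this order is attained for two symbols. For more symbols, the standard arrays are linear and correspond to caps in finite geometries [2]. For three symbols, the caps of Romera-Paredes et al. [12] give $O(n^{1.38})$ runs. By the theorem of Ellenberg and Gijswijt [4], no linear array can bring this exponent below $1.08$.

Our first main result, Theorem 1, is that nonlinear arrays reach the exponent one for every fixed prime power number $q$ of symbols. We start from the spheres of Behrend [1] and keep the leading digit of a random linear form. This leaves small third-order correlations, which we cancel exactly by perturbing one block of coordinates at a time.

The second, Theorem 2, turns these arrays into positively weighted designs whose learning sets all have the same size. It applies when $g/n$ is a fixed multiple of $1/q$ and $n=\nu q^J$ with $\nu$ fixed. For these parameters, the cubic case costs $n^{1+o(1)}$ fits (Corollary 1). The equally weighted designs of [5] need at least order $n^2$ fits unless $g=n/2$.

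Section 2 fixes the set-up and gives the lower bounds. Section 3 constructs the arrays, and Section 4 constructs the resampling designs.

## 2. The set-up

### 2.1. Weighted designs

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Let $3\le g\le n-2$ and $p=n-g$. As in [5], $\Gamma(S;a)$ is the loss at observation $a\notin S$ of a procedure fitted on the $g$-set $S$. We assume that it is square integrable and symmetric in the learning observations.

**Definition 1.** A *weighted design* is a probability distribution $w$ on the $g$-subsets of $\{1,\dots,n\}$. Its *size* is the number of sets of positive weight. Its estimator is
$$\widehat\Theta(w)=\sum_S w(S)\,\frac1p\sum_{a\notin S}\Gamma(S;a).$$

The size is the number of fits. Equal weights give the test-complete designs of [5]. The uniform distribution $w_\star$ gives the leave-$p$-out estimator.

Let $\xi_c$ be the covariance of $\sum_{a\notin S}\Gamma(S;a)$ and $\sum_{a\notin S'}\Gamma(S';a)$ when $|S\cap S'|=c$. Write $\xi_c=\sum_\gamma\alpha_\gamma\binom c\gamma$ on the possible overlaps, and put $w[I]=\sum_{S\supset I}w(S)$. Then
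$$\mathbb V(\widehat\Theta(w))-\mathbb V(\widehat\Theta(w_\star))
=\mathbb E\big(\widehat\Theta(w)-\widehat\Theta(w_\star)\big)^2
=\frac1{p^2}\sum_\gamma\alpha_\gamma\sum_{|I|=\gamma}\big(w[I]-w_\star[I]\big)^2. \tag{1}$$
The first equality holds because the mean of $\widehat\Theta(w)$ and its covariance with $\widehat\Theta(w_\star)$ do not depend on $w$. The second holds because $\binom{|S\cap S'|}\gamma$ counts the $\gamma$-sets contained in both $S$ and $S'$. This is the weighted form of [5, Lemma 6 and (19)].

### 2.2. Cubic kernels

**Definition 2.** A kernel is *cubic*, under a given distribution, if $\xi_c$ agrees with a polynomial of degree at most three on the possible overlaps. A weighted design has *strength three* if $w[I]=w_\star[I]$ for all triples $I$.

By summation, strength three gives the same equality for all $|I|\le3$.

**Example 1.** Consider the predictor $x\mapsto g^{-1}\sum_{i\in S}\phi(x;Z_i)$ under squared loss, with finite fourth moments. The sum $\sum_{a\notin S}\Gamma(S;a)$ is a polynomial of degree at most three in the indicators $\mathbb 1_{i\in S}$. So is its covariance with the corresponding sum for a fixed $S'$. Averaging over the permutations that preserve $S'$ turns this covariance into a polynomial of degree at most three in $c$. Hence the kernel is cubic.

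**Lemma 1.** *The following are equivalent.*

1. *The design $w$ has strength three.*
2. *For every cubic kernel, $\widehat\Theta(w)=\widehat\Theta(w_\star)$ almost surely.*
3. *The two estimators have equal variance in Example 1 when $X$ is a fair sign, $Y=0$ and $\phi(x;Z_i)=(1+x)X_i/2$.*

*Proof.* By (1), the first statement implies the second, which implies the third. In the third,
$$\Gamma(S;a)=\frac{1+X_a}{2g^2}\Big(g+2\sum_{\{i,j\}\subset S}X_iX_j\Big).$$
The coefficient of $\prod_{i\in I}X_i$ in $\widehat\Theta(w)$ is $w[I]/g^2$ for a pair $I$. For a triple $I$, it is
$$\frac1{pg^2}\Big(\sum_{I'\subset I,\ |I'|=2}w[I']-3w[I]\Big).$$
By (1), equal variances force these coefficients to agree with those of $w_\star$. This gives strength three. □

### 2.3. Two lower bounds

The following bounds are the classical rank and divisibility arguments of design theory.

**Lemma 2.** *A weighted design of strength three has size at least $n(n-1)/\min(g,p)$. Suppose also that the weights are equal and that $g=\lambda n$, where $q$ and $\lambda q$ are positive integers and $\lambda\ne1/2$. Then the size is at least $(n-1)(n-2)/(2q)^6$.*

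*Proof.* Condition on $i\in S$, or on $i\notin S$. The second moment matrix of the other $n-1$ indicators has a constant diagonal and a smaller, nonnegative, constant off-diagonal entry. It therefore has rank $n-1$. So at least $n-1$ learning sets contain $i$, and at least $n-1$ omit it. Summing over $i$ gives the first bound.

For $K$ equally weighted sets, $Kw_\star[I]$ is an integer for every triple $I$. Hence $(n-1)(n-2)$ divides $Kg(g-1)(g-2)$. For $i\in\{1,2\}$ and $j\in\{0,1,2\}$, the number $\gcd(n-i,g-j)$ divides
$$q(g-j)-\lambda q(n-i)=q(\lambda i-j).$$
This integer is nonzero and has absolute value at most $2q$. Multiplying the six bounds gives the claim. □

## 3. Orthogonal arrays of strength three

An *orthogonal array of strength three* with $N$ runs, $n$ columns and $q$ symbols is an $N\times n$ array in which any three columns show each triple of symbols equally often. Rows may be repeated. Equivalently, it is a family of $n$ three-wise independent uniform variables on a probability space of $N$ equally likely points.

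**Theorem 1.** *For every prime power $q\ge3$ and every $\varepsilon>0$ there is a constant $C$ such that, for every $n$, there is an orthogonal array of strength three with $n$ columns, $q$ symbols and at most $Cn^{1+\varepsilon}$ runs.*

**Remark 1.** A linear ternary array of strength three with $3^r$ runs is given by $n$ vectors in $\mathbb F_3^r$, any three of which are linearly independent. These contain no three-term progression, so $n=O(2.756^r)$ by [4]. Thus the arrays of Theorem 1 are smaller than all linear ternary arrays by a positive power of $n$.

The construction has four parameters, chosen in this order:

- an integer $L\ge2$;
- an integer $\Lambda\ge q$;
- a power $Q\ge6\Lambda$ of $q$;
- a dimension $r$.

Only $r$ grows with $n$.

### 3.1. The leading digit

For $z\in\mathbb Z_Q$, let $e(z)=\exp(2\pi\mathrm i z/Q)$, and let $|z|$ be the least absolute value of a representative. Using representatives $0\le z<Q$, define the leading digit $F(z)=\lfloor qz/Q\rfloor\in\mathbb Z_q$.

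For $j\in\mathbb Z_q$, put $\chi_j(z)=\exp(2\pi\mathrm i jF(z)/q)$. Its Fourier expansion on $\mathbb Z_Q$ is
$$\chi_j(z)=\sum_{k\equiv j\ (\mathrm{mod}\ q)}c_k\,e(kz),\qquad c_k=\frac qQ\sum_{0\le s<Q/q}e(-ks). \tag{2}$$
Call $k\in\mathbb Z_Q$ *live* if $q\nmid k$. Only live frequencies occur in (2) when $j\ne0$. For these, $|c_k|=q|\sin(\pi k/q)|/(Q|\sin(\pi k/Q)|)$. Consequently
$$|c_k|\le\frac q{2|k|},\qquad\text{and}\qquad |c_k|\ge\frac1{2q}\ \text{ if }0<|k|<q. \tag{3}$$

Let $\mathscr K$ be the set of triples $k=(k_1,k_2,k_3)$ of live elements with sum zero in $\mathbb Z_Q$. Let $\mathscr K_>$ consist of those with $\max_i|k_i|>\Lambda$. Write $C_k=c_{k_1}c_{k_2}c_{k_3}$.

**Lemma 3.** *As $\Lambda\to\infty$, the sum $\sum_{k\in\mathscr K_>}|C_k|$ tends to zero, uniformly in $Q$.*

*Proof.* At the cost of a factor six, assume $|k_1|\ge|k_2|\ge|k_3|$. Then $|k_2|\ge|k_1|/2$, and the triple is determined by $k_1$ and $k_3$. By (3), the sum is at most $6q^3\sum_{t>\Lambda}(1+\log t)/t^2$. □

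### 3.2. The columns

Put $D=\lfloor Q/(3\Lambda)\rfloor$. Following Behrend [1], let $B$ be a largest subset of $\{0,\dots,D-1\}^r$ on which the Euclidean norm is constant. Then
$$|B|\ge D^r/(rD^2). \tag{4}$$
We regard $B$ as a subset of $\mathbb Z_Q^r$.

**Lemma 4.** *Let $\beta_1,\beta_2,\beta_3\in B$.*

1. *If $k$ is live and $k(\beta_1-\beta_2)=0$, then $\beta_1=\beta_2$.*
2. *If $k\in\mathscr K$ and $\sum_ik_i\beta_i=0$, then the $\beta_i$ are all equal or all different. If moreover $k\notin\mathscr K_>$, they are all equal.*

*Proof.* Since $Q$ is a prime power, a live $k$ has $\gcd(k,Q)<q$. Its additive order therefore exceeds $Q/q\ge D$. This proves the first statement. It also shows, in the second, that equality of two of the $\beta_i$ forces equality of all three.

If all $|k_i|\le\Lambda$, then $\sum k_i$ and the coordinates of $\sum k_i\beta_i$ are smaller than $Q$ in absolute value. They vanish over the integers. One of the $\beta_i$ is then a proper convex combination of the other two. On a sphere, this forces all three to coincide. □

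The columns of our array are the elements $x=(x_1,\dots,x_L)$ of $B^L$. We call the indices $1,\dots,L$ *blocks*. For three distinct columns $x^1,x^2,x^3$, a block $m$ is *tied* if $x^1_m,x^2_m,x^3_m$ are all equal, and *split* if they are all different.

Let $Y_x$ be random variables in $\mathbb Z_q$, and let $j\in(\mathbb Z_q\setminus\{0\})^3$. The *$j$-moment* of the three columns is
$$\mathbb E\exp\Big(\frac{2\pi\mathrm i}q\sum_{i=1}^3j_iY_{x^i}\Big).$$
Uniform, pairwise independent variables are three-wise independent exactly when all these moments vanish. The error that we shall have to cancel is
$$R_j=\sum_{k\in\mathscr K_>,\ k\equiv j\ (\mathrm{mod}\ q)}C_k\,\mathbb 1\big[k_1x^1+k_2x^2+k_3x^3=0\big]. \tag{5}$$

### 3.3. Elementary arrays

Let $\mathscr L$ be the space of real functions $\psi(t,u)$ on $\mathbb Z_Q^2$ that have only live frequencies in each variable. Equivalently, $\psi$ sums to zero, in each variable, over every coset of the subgroup of order $q$. Thus $\mathscr L$ has a basis of integer-valued functions.

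A *type* is a triple $T=(\ell,E,\mu)$. Here $\ell$ is a block, $E$ is a set of other blocks, and $\mu=(\mu_1,\mu_2,\mu_3)$ consists of units of $\mathbb Z_Q$.

**Definition 3.** Given a type $T$ and functions $\psi_1,\psi_2,\psi_3\in\mathscr L$ bounded by one in absolute value, the associated *elementary array* is the following random family $(Y_x)_{x\in B^L}$.

1. Draw $\theta_0\in\mathbb Z_Q$ and $\theta_1,\dots,\theta_L\in\mathbb Z_Q^r$ independently and uniformly. Independently, draw signs $\sigma_1,\sigma_2,\sigma_3$ uniformly subject to $\sigma_1\sigma_2\sigma_3=1$. Put $t_\beta=\theta_0+\theta_\ell\cdot\beta$ for $\beta\in B$.
2. Given these, draw a *state* $(\rho_\beta,U_\beta)\in\{1,2,3\}\times\mathbb Z_Q$ independently for each $\beta\in B$. The value $(\rho,u)$ has probability
$$\frac{1+\sigma_\rho\psi_\rho(t_\beta,u)}{3Q}.$$
3. For a column $x$ with $x_\ell=\beta$, set $Y_x=F\big(U_\beta+H_{\rho_\beta}(x)\big)$, where
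$$H_\rho(x)=\sum_{m\in E}\theta_m\cdot x_m+\mu_\rho\sum_{m\notin E\cup\{\ell\}}\theta_m\cdot x_m .$$

**Lemma 5.** *In an elementary array, the $Y_x$ are uniform and pairwise independent. The $j$-moment of three distinct columns equals $R_j$ if $\ell$ is tied. It is zero if $\ell$ is neither tied nor split. If $\ell$ is split, it equals*
$$\Delta_{T,j}(\psi_1\otimes\psi_2\otimes\psi_3):=\frac1{27}\sum_{\tau}\mathbb E\prod_{i=1}^3\psi_{\tau(i)}\big(t_{x^i_\ell},u_i\big)\,\chi_{j_i}\big(u_i+H_{\tau(i)}(x^i)\big). \tag{6}$$
*Here $\tau$ runs over the permutations of $\{1,2,3\}$. The $u_i$ are uniform on $\mathbb Z_Q$ and independent of each other and of the $\theta_m$.*

*Proof.* The states are independent of the vectors $\theta_m$ that enter $H_\rho$. We first compute the joint density of at most three states, relative to the uniform distribution. To do so, expand the product of the factors $1+\sigma_\rho\psi_\rho(t_\beta,u)$ and average over the first step.

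Terms with one factor $\psi$ vanish because the signs have mean zero. Terms with two factors and different values of $\rho$ vanish because the signs are pairwise independent. Terms with two factors and the same $\rho$ vanish as well. Indeed, for live $k,k'$ and $\beta\ne\beta'$,
$$\mathbb E\,e(kt_\beta+k't_{\beta'})=\mathbb 1[k+k'=0]\;\mathbb 1[k(\beta-\beta')=0]=0$$
by Lemma 4. Hence the states are uniform and pairwise independent.

A product of three signs has mean one if their indices are all different, and mean zero otherwise. The density of three states is therefore
$$1+\mathbb 1[\rho_1,\rho_2,\rho_3\text{ all different}]\;\mathbb E\prod_{i}\psi_{\rho_i}(t_{\beta_i},u_i). \tag{7}$$
The constant term contributes nothing to a $j$-moment. This proves (6).

If two columns differ in block $\ell$, their shifts $U_\beta$ are independent and uniform, so their symbols are too. If three columns take exactly two values in block $\ell$, one of them has its own independent uniform shift. The $j$-moment is then zero.

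Finally, consider columns that agree in block $\ell$. Given their common $\rho_\beta$, the argument of $F$ is a uniformly random affine function of the remaining blocks, because the $\mu_\rho$ are units. Expand by (2). For two columns, only terms with $k$ live and $k(x^1-x^2)=0$ could survive, and there are none. For three columns, the surviving terms have $k\in\mathscr K$ and $\sum_ik_ix^i=0$. Lemma 4 forces $k\in\mathscr K_>$, which gives $R_j$. □

We put $\Delta_{T,j}=0$ when $\ell$ is not split. In all cases, we extend $\Delta_{T,j}$ linearly to real and complex tensors.

### 3.4. Exact cancellation

**Lemma 6.** *Given $q$ and $L$, let $\Lambda$ be sufficiently large. For every power $Q\ge6\Lambda$ of $q$, there is a finite mixture of elementary arrays in which the $Y_x$ are uniform and three-wise independent for every $r$. The types, the functions $\psi$ and the mixing probabilities do not depend on $r$. The probabilities are rational, and the functions take values in $\mathbb Z[1/q]$.*

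*Proof.* We use mixtures of the following form. Draw $\ell$ uniformly. Then draw an elementary array with this $\ell$ from a finite list, with prescribed probabilities of sum at most one. With the remaining probability, use one with $\psi_1=\psi_2=\psi_3=0$.

Let $\Psi_T$ be the sum of the listed tensors $\psi_1\otimes\psi_2\otimes\psi_3$ of type $T$, weighted by their probabilities given $\ell$. By Lemma 5, the mixture is uniform and pairwise independent. It is three-wise independent exactly when
$$dR_j+\sum_T\Delta_{T,j}(\Psi_T)=0 \tag{8}$$
for all $j$ and all triples of distinct columns. Here $d$ is the number of tied blocks.

*Step 1: a complex solution.* Let $k\in\mathscr K_>$. The residues of the $k_i$ in $\{1,\dots,q-1\}$ sum to $q$ or $2q$. Subtracting $q$ from one or two of them gives integers $\kappa_i$ with
$$\kappa_i\equiv k_i\pmod q,\qquad 0<|\kappa_i|<q,\qquad \kappa_1+\kappa_2+\kappa_3=0.$$
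The prime dividing $q$ divides $\kappa_i$ and $k_i$ equally often. So there are units $\mu_i$ with $\mu_i\kappa_i=k_i$ in $\mathbb Z_Q$.

Take $T=(\ell,E,\mu)$ and the complex functions $\psi_\rho(t,u)=e(k_\rho t-\kappa_\rho u)$. By (2), the average of $e(-\kappa_\rho u)\chi_{j_i}(u+H)$ over $u$ is
$$\mathbb 1[k_\rho\equiv j_i\ (\mathrm{mod}\ q)]\;c_{\kappa_\rho}\,e(\kappa_\rho H).$$
Now average over the $\theta_m$ in (6). The variable $\theta_0$ drops out because $\sum k_i=0$. On each block outside $E$, including $\ell$, we obtain the condition $\sum_ik_{\tau(i)}x^i_m=0$. On each block in $E$, we obtain $\sum_i\kappa_{\tau(i)}x^i_m=0$. By Lemma 4, the latter says that $m$ is tied, and then the former holds at $m$ too.

Let $I_{\ell,E}$ indicate that $\ell$ is split and all blocks of $E$ are tied. We have shown that
$$\Delta_{T,j}(\psi_1\otimes\psi_2\otimes\psi_3)=\frac{C_\kappa}{27}\,I_{\ell,E}\sum_\tau\mathbb 1\big[k_{\tau(i)}\equiv j_i\ (\mathrm{mod}\ q)\text{ for all }i\big]\;\mathbb 1\Big[\sum_ik_{\tau(i)}x^i=0\Big].$$
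Give this tensor the coefficient $-\frac92C_k/C_\kappa$, and sum over $k\in\mathscr K_>$, each $k$ with its own type. Both $\mathscr K_>$ and $C_k$ are invariant under permutations. The total contribution to (8) is therefore
$$-I_{\ell,E}\,R_j. \tag{9}$$

We do this for every ordered pair of blocks $\ell\ne m$, with $E=\{1,\dots,\ell-1\}\cup\{m\}$. If $R_j=0$, then (8) holds by (9). Otherwise, Lemma 4 shows that every block is tied or split, and at least one is split. In that case $I_{\ell,E}=1$ exactly when $\ell$ is the first split block and $m$ is tied. There are $d$ such pairs, so (8) holds again.

*Step 2: a real solution with small weights.* By Fourier inversion, (8) says that each of the $q^3$ joint probabilities of three columns equals $q^{-3}$. These probabilities are affine functions of the $\Psi_T$ with rational coefficients. Indeed, they are rational when all $\Psi_T$ vanish. By (7), their linear parts are obtained from (6), up to the factor $1/L$, by replacing the $\chi_{j_i}$ with indicators of values of $F$.

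It follows that the real part of our complex solution is a solution. The real part of a complex multiple of $\psi_1\otimes\psi_2\otimes\psi_3$ is a sum of four products of real and imaginary parts. After absorbing phases and signs into the first factor, all factors lie in $\mathscr L$ and are bounded by one, and the coefficients are nonnegative.

By (3), $|C_\kappa|\ge(2q)^{-3}$. The coefficients belonging to any given $\ell$ thus sum to at most
$$144\,(L-1)\,q^3\sum_{k\in\mathscr K_>}|C_k|.$$
By Lemma 3, this is at most $1/2$ for large $\Lambda$, whatever $Q$ is.

*Step 3: a rational solution.* The solution just found does not depend on $r$. The equations for all $r$ together define a nonempty rational affine subspace of a finite-dimensional space. Hence there are rational solutions arbitrarily close to ours. Choose one.

Approximate each coefficient from Step 2 by a nonnegative rational. Approximate each factor by an element of $\mathscr L$ with values in $\mathbb Z[1/q]\cap[-1,1]$. The chosen solution differs from the resulting tensors by arbitrarily small rational tensors.

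Expand these differences in products from a fixed basis of $\mathscr L$ with values in $\mathbb Z[1/q]\cap[-1,1]$, again absorbing signs. Append those products to the lists. If the approximations are close enough, the coefficients for each $\ell$ still sum to at most one. This is the required mixture. □

### 3.5. Counting the runs

*Proof of Theorem 1.* Take the mixture of Lemma 6. The constants in this proof do not depend on $r$.

Since the mixing probabilities are rational, the elementary array, $\theta_0$ and the signs can be chosen using $O(1)$ equally likely outcomes. The vectors $\theta_1,\dots,\theta_L$ require $Q^{rL}$ outcomes.

Given these choices, each state is a function of a variable $V_\beta$ that is uniform on $\mathbb Z_3\times\mathbb Z_{q^v}$, for a fixed $v$. Three columns involve at most three states. So it suffices that the $V_\beta$ be three-wise independent.

For each of the two factors, take a finite field with at least $|B|$ and at most $O(|B|)$ elements, whose order is divisible by that of the factor. Evaluate a uniformly random polynomial of degree at most two at $|B|$ distinct points. Then map the field onto the factor with fibres of equal size. Together, the two factors require $O(|B|^6)$ equally likely outcomes.

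We obtain an orthogonal array with $O(Q^{r(L+6)})$ runs and $|B|^L$ columns. By (4), $n$ columns are available with $r=(1+o(1))\log n/(L\log D)$. The number $N$ of runs then satisfies
$$\limsup_{n\to\infty}\frac{\log N}{\log n}\le\Big(1+\frac6L\Big)\frac{\log Q}{\log\lfloor Q/(3\Lambda)\rfloor}.$$
Choose $L$ large, then $\Lambda$ as in Lemma 6, and then $Q$ large. The right-hand side becomes smaller than $1+\varepsilon$. Enlarging $C$ covers small $n$. □

## 4. Designs with a fixed learning set size

Selecting observations by the symbols of an orthogonal array gives learning sets of varying size. We need the size to be exactly $g$. To this end, we divide the sample into cells of bounded size and first decide how many observations each cell contributes.

Throughout this section, $q\ge3$ is a prime power, $\nu\ge1$ is an integer, and $\lambda\in(0,1)$ is a multiple of $1/q$. All three are fixed. We take $n=\nu q^J$ and $g=\lambda n$, with $J$ large.

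### 4.1. The cell counts

Let $h$ be a large fixed power of $q$. Divide the sample into $n'=n/h=\nu q^H$ *cells* $G$ of size $h$.

Arrange the cells as the leaves of a tree. A node of level $\ell$ contains $s_\ell$ cells, where $s_\ell=q^\ell$ for $0\le\ell<H$ and $s_H=n'$. For $\ell\ge1$, it has $b_\ell=s_\ell/s_{\ell-1}$ children. Thus
$$b_\ell\le b:=\nu q,\qquad \sum_{\ell\ge1}1/s_\ell\le1/2 .$$

Let every node of positive level pick one of its children, independently and uniformly. Let $I_\ell(G)$ indicate that $G$ lies in the child picked by its ancestor of level $\ell$. Define random integer vectors indexed by the cells:
$$\eta_\ell=b_\ell I_\ell-1\quad(1\le\ell\le H),\qquad \eta_{\ell m}=\eta_m+I_m\eta_\ell\quad(1\le\ell<m\le H).$$
They have mean zero, their entries sum to zero, and each entry is at most $2b$ in absolute value.

Let $z^\star(G)=|S\cap G|-\lambda h$ for a uniformly random $g$-set $S$.

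**Lemma 7.** *Let $h$ be sufficiently large and put $A=\lfloor h/(2bq)\rfloor$. For all large $J$, some mixture $z$ of the vectors $0$, $\pm A\eta_\ell$ and $\pm A\eta_{\ell m}$ has the same joint moments of order at most three as $z^\star$.*

*Proof.* The means vanish. By polarization, it suffices to match the second and third moments of $\langle z,f\rangle$ for every real vector $f$.

Let $f_\ell(G)$ be the mean of $f$ on the ancestor of $G$ of level $\ell-1$, minus its mean on the ancestor of level $\ell$. Then $f-\bar f=\sum_{\ell\ge1} f_\ell$. Each $f_\ell$ is constant on nodes of level $\ell-1$ and sums to zero on nodes of level $\ell$. Write $[u]=\sum_Gu(G)$.

The moments of $\langle z^\star,f\rangle$ are symmetric polynomials in $f$ that are unchanged when a constant is added to $f$. Hence the second and third are multiples of $[(f-\bar f)^2]$ and $[(f-\bar f)^3]$. On expanding, every product in which the lowest level occurs only once sums to zero. Therefore
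$$\mathbb E\langle z^\star,f\rangle^2=v_2\sum_\ell[f_\ell^2],\qquad
\mathbb E\langle z^\star,f\rangle^3=v_3\Big(\sum_\ell[f_\ell^3]+3\sum_{\ell<m}[f_\ell^2f_m]\Big) \tag{10}$$
for some numbers $v_2,v_3$.

As $J\to\infty$, a single cell count tends to the binomial distribution. Taking $f$ to be the indicator of one cell gives $v_2\to h\lambda(1-\lambda)$ and $v_3\to(1-2\lambda)h\lambda(1-\lambda)$. Thus $|v_3|\le v_2\le h$ for large $J$.

Next, $\langle\eta_\ell,f\rangle$ is a sum of independent centred terms, one for each node of level $\ell$. Each term is $s_\ell$ times the value of $f_\ell$ on the picked child. Hence
$$\mathbb E\langle\eta_\ell,f\rangle^2=s_\ell[f_\ell^2],\qquad \mathbb E\langle\eta_\ell,f\rangle^3=s_\ell^2[f_\ell^3]. \tag{11}$$

Let $\ell<m$, and condition on the picks at level $m$. The first three moments of $\langle I_m\eta_\ell,f\rangle$ are then $0$, $s_\ell[I_mf_\ell^2]$ and $s_\ell^2[I_mf_\ell^3]$. Moreover, $\mathbb E\big(I_m(G)\langle\eta_m,f\rangle\big)=s_mf_m(G)/b_m$. It follows that
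$$\begin{aligned}
\mathbb E\langle\eta_{\ell m},f\rangle^2&=s_m[f_m^2]+\frac{s_\ell}{b_m}[f_\ell^2],\\
\mathbb E\langle\eta_{\ell m},f\rangle^3&=s_m^2[f_m^3]+\frac{3s_\ell s_m}{b_m}[f_\ell^2f_m]+\frac{s_\ell^2}{b_m}[f_\ell^3].
\end{aligned} \tag{12}$$

With all levels ranging over $1,\dots,H$, define
$$u_{\ell m}=\frac{v_3b_m}{A^3s_\ell s_m},\qquad
u_\ell=\frac{v_3}{A^3s_\ell^2}\Big(1-\sum_{m>\ell}\frac{s_\ell}{s_m}-b_\ell\sum_{m<\ell}\frac{s_\ell}{s_m}\Big).$$
Use $\operatorname{sign}(u_{\ell m})A\eta_{\ell m}$ with probability $|u_{\ell m}|$, and $\operatorname{sign}(u_\ell)A\eta_\ell$ with probability $|u_\ell|$. By (11) and (12), these components produce exactly the third moment in (10).

We have $|u_\ell|\le bv_2/(A^3s_\ell)$. The same components therefore contribute at most $2bv_2/A$ to the coefficient of each $[f_\ell^2]$ in the second moment. For $A\ge2b$, this is at most $v_2$.

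Supply the missing amount by using $A\eta_\ell$ and $-A\eta_\ell$ with equal additional probabilities. Their total is at most $v_2/(A^2s_\ell)$, and they leave the third moment unchanged.

All probabilities used so far sum to at most $v_2/A^2\le h/A^2$. This is at most one for large $h$. Assign the rest to $z=0$. □

### 4.2. From counts to learning sets

We now fill the cells and replace independent choices by runs of orthogonal arrays. Kuperberg [8] uses the latter device to thin cubature formulas. We combine the arrays by the tabulation method of Carter and Wegman [3].

**Theorem 2.** *Fix a prime power $q\ge3$, an integer $\nu\ge1$ and a multiple $\lambda\in(0,1)$ of $1/q$. For $n=\nu q^J$ and $g=\lambda n$, there is a weighted design of strength three and size $n^{1+o(1)}$ as $J\to\infty$.*

*Proof.* Draw $z$ from Lemma 7 and put $g_G=\lambda h+z(G)$. Since $|z(G)|\le2bA\le h/q$, the $g_G$ are integers between $0$ and $h$. Their sum is $g$.

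Identify each cell with $\mathbb Z_h$. Draw one uniform permutation $\omega$ of $\mathbb Z_h$, common to all cells, and an independent uniform shift $U_G\in\mathbb Z_h$ for each cell. Define the $g$-set $S$ by
$$S\cap G=\{x\in\mathbb Z_h:\ (\omega(x)+U_G)\bmod h<g_G\}.$$

*Strength three.* Let $I$ be a triple with $t_G$ elements in the cell $G$. Writing $(y)_t$ for the falling factorial, we claim that
$$\mathbb P(I\subset S\mid z)=\prod_G\frac{(g_G)_{t_G}}{(h)_{t_G}}. \tag{13}$$
A cell with $t_G=1$ contributes $g_G/h$ for every $\omega$. At most one cell has $t_G\ge2$, and averaging over $\omega$ gives its factor. This proves the claim.

Formula (13) also holds for a uniformly random $g$-set, given its cell counts. Its right-hand side is a polynomial of degree three in these counts. By Lemma 7, the law of $S$ has strength three.

*Size.* Fix $\varepsilon>0$. Condition on the component of the mixture, on $\omega$ and on the pick of the root. There are $O(H^2)$ possibilities.

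The remaining randomness consists of *labels*: the shifts of the cells, and the picks at no more than two levels below the root. We may regard all labels as uniform on $\mathbb Z_h$, reducing modulo $q$ for a pick. The event $I\subset S$ involves only the labels of at most three cells and of their ancestors. It suffices to preserve the joint law of those labels.

Suppose that the picks at levels $\ell<m<H$ are used. Index the cells by triples $(i_1,i_2,i_3)$, where $i_1$ identifies the ancestor of level $m$ and $(i_1,i_2)$ that of level $\ell$. The three ranges have sizes $n_1,n_2,n_3$ with product $n'$.

Since $h^3$ is a prime power, Theorem 1 gives arrays with symbol set $\mathbb Z_h^3$ and with $n_1$, $n_2$ and $n_3$ columns. Draw one run from each, independently. Denote the three components of the entry in column $i$ of the $t$-th run by $W_t(i),W_t'(i),W_t''(i)$. At levels $m$, $\ell$ and $0$, respectively, use the labels
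$$W_1(i_1),\qquad W_1'(i_1)+W_2'(i_2),\qquad W_1''(i_1)+W_2''(i_2)+W_3''(i_3).$$

Three cells involve at most three columns of each array. So all the entries involved are independent and uniform. Different levels use different components of these entries.

Within a level, among two or three distinct index tuples, one has a value in some coordinate that the others do not share. Its label is uniform and independent of theirs. Removing it and repeating shows that the labels of distinct nodes are independent and uniform, as required. If fewer levels are used, we omit the corresponding arrays.

The resulting design still has strength three. Its size is
$$O\big(H^2(n_1n_2n_3)^{1+\varepsilon}\big)=O\big(n^{1+\varepsilon}\log^2n\big).$$
As $\varepsilon$ was arbitrary, the theorem follows. □

Combining Theorem 2 with Lemmas 1 and 2 gives the statistical conclusion.

**Corollary 1.** *Under the conditions of Theorem 2, the least size of a weighted design that attains the leave-$p$-out variance for every cubic kernel is $n^{1+o(1)}$. The design can be specified without knowing the procedure or the distribution. If $\lambda\ne1/2$, every equally weighted design with this property has at least $(n-1)(n-2)/(2q)^6$ learning sets. Both lower bounds hold already for the single regression procedure in Lemma 1.*

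**Remark 2.** The results determine an exponent, and our constants are far too large for numerical use. They cover the learning fractions of three-, four- and five-fold cross-validation. They do not cover that of ten-fold cross-validation, because Lemmas 4 and 6 use that $q$ is a prime power. We have also not decided whether the factor $n^{o(1)}$ in either theorem can be replaced by a constant.
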